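# Concise Hypersphere Classification via Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ganian, Kanj, Ordyniak and Szeider (2023) showed that a sparsest Hamming ball separating two sets of binary vectors can be found efficiently when the data has small incidence treewidth. We give a short, self-contained proof of their theorem. One Vandermonde system turns the number of solutions into a sum of products over the incidence graph, and ordinary variable elimination evaluates that sum. The argument needs no problem-specific records and no distinction between node types, and it lowers the exponent of the running time from $2w+2$ to $w+1$. We also reprove their NP-completeness theorem for two red or two blue vectors by a direct reduction from 3-SAT.

## 1 Introduction

A hypersphere classifier explains a labeling of binary data through a prototype and a radius: the blue vectors are those that lie within the radius of the prototype. The explanation is easiest to read when the prototype, or *center*, has few ones.

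Eiben et al. (2023) mapped the parameterized complexity of finding such a classifier. Their main algorithmic theorem (Section 6 of their paper) takes a width-$w$ tree-decomposition of the incidence graph and finds a sparsest center, with the least possible radius among sparsest centers, in time

$$
(2\min\{\mathsf{econ}_{\min},\mathsf{dcon}\})^{2w+2}\cdot(|V|+d)^{O(1)}. \tag{1}
$$

Here $V\subseteq\{0,1\}^d$ is the data, $\mathsf{dcon}$ is the largest number of ones in a data vector, and $\mathsf{econ}_{\min}$ is the smallest number of ones in a center. Their proof is a dynamic program whose records have four components and six defining properties. It treats leaf, introduce, forget and join nodes in separate lemmas, two of which split further according to the kind of vertex involved.

**Contributions.** Our main contribution is a simpler proof of this theorem, with a better running time (Theorem 3). The difficulty in the dynamic program is that the overlap of a data vector with the center is a sum, whose terms have to be collected from all over the decomposition. We never compute this sum. Instead, we write the test applied to the overlap $j$ as a linear combination of the powers $1^j,2^j,\dots,(k+1)^j$, where $k$ bounds the overlap. Each power is a product with one factor per edge of the incidence graph, so nothing remains to be counted along the decomposition.

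We also give a short proof of the first hardness theorem of Eiben et al. (their Section 3), which says that two red or two blue vectors suffice for NP-completeness (Theorem 2). They combine a Turing reduction with a second reduction, while we use one many-one reduction.

**Related Work.** The tools we use are known, and what is new here is the resulting proof. Replacing a table that depends on a sum by a combination of product tables, indexed by one hidden variable, is the rank-one decomposition used in probabilistic inference by Savicky and Vomlel (2007); see also Díez and Galán (2003). This is the closest precedent for our key step. Variable elimination is classical (Bertelè and Brioschi, 1972; Dechter, 1999), and we include its proof. Algebraic transforms are an established way to speed up join nodes (van Rooij et al., 2009; van Rooij, 2020). The idea of carrying out a whole computation on the transformed side appears in Lokshtanov and Nederlof (2010).

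General algorithms for bounded incidence treewidth are known for integer programs (Ganian et al., 2017) and for systems of constraints with few states (de Colnet et al., 2024). One could approach the theorem through them, but this would move the tracking of partial sums into the cited result. We use neither.

In the hardness proof, the idea of using two red vectors to force a balanced center comes from Eiben et al. They start from the Minimum Radius problem, whose hardness Frances and Litman (1997) derived from 3-SAT using two coordinates per variable, as we do.

## 2 Preliminaries

**Problem Definition and Terminology.** Let $[n]=\{1,\dots,n\}$. For $v,c\in\{0,1\}^d$, the *conciseness* $\mathsf{con}(v)$ is the number of ones in $v$, and the inner product $v\cdot c$ is the number of ones that $v$ and $c$ share. Their Hamming distance is

$$
\delta(v,c)=\mathsf{con}(c)+\mathsf{con}(v)-2\,v\cdot c. \tag{2}
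$$

> **Binary Hypersphere Classification (BHC)**
>
> *Input:* Disjoint sets $V_R,V_B\subseteq\{0,1\}^d$ of red and blue vectors, with $V=V_R\cup V_B$.
>
> *Question:* Are there $c\in\{0,1\}^d$ and an integer $r\ge0$ with $\delta(v,c)\le r$ for all blue $v$ and $\delta(v,c)>r$ for all red $v$?

We call such a pair $(c,r)$ a *solution* and $c$ a *center*. No distance exceeds $d$, so it suffices to consider $r\le d$. We put $\mathsf{dcon}=\max_{v\in V}\mathsf{con}(v)$, and let $\mathsf{econ}_{\min}$ be the least conciseness of a center, or $\infty$ if there is none. The variant EC-BHC also requires $\mathsf{con}(c)\le\mathsf{econ}$ for a given integer $\mathsf{econ}$.

**Treewidth.** A *tree-decomposition* $(T,\chi)$ of a graph is a rooted tree $T$ with a *bag* $\chi(t)$ of vertices at each node $t$. Both ends of every edge must share a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* $\mathsf{tw}$ is the least possible width. As usual, decompositions are taken to have polynomially many nodes. They need not be nice.

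The *incidence graph* $G_I$ of an instance $I$ has vertex set $V\cup[d]$, and an edge $vi$ whenever $v_i=1$. The following result is needed only for the final corollary.

**Proposition 1** (Korhonen, 2021). *Given an $n$-vertex graph and an integer $k$, one can in time $2^{O(k)}n$ either find a tree-decomposition of width at most $2k+1$ or conclude that the treewidth exceeds $k$.*

## 3 NP-hardness with Two Vectors of One Color

**Theorem 2.** *BHC is NP-complete when $|V_R|=2$, and also when $|V_B|=2$.*

*Proof.* Membership in NP is clear. Identify each data vector with the set of coordinates on which it is $1$. Encode a candidate center $c$ by the signs $y_i=2c_i-1$, and write $y(S)=\sum_{i\in S}y_i$. By (2), we have $\delta(S,c)=\mathsf{con}(c)-y(S)$. So when both colors occur, $c$ is a center exactly if

$$
y(S)>y(R)\qquad\text{for all blue $S$ and all red $R$.}
$$

Negating $y$ reverses these inequalities, so exchanging the colors does not change the answer. It therefore suffices to treat $|V_R|=2$.

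Take a nonempty 3-SAT formula with three distinct literals per clause, and let $L$ consist of both literals of every variable. The coordinates are $L\cup\{p,t\}$, where $p$ and $t$ are new. The red vectors are $\emptyset$ and $L$. The blue vectors are

$$
\{p\},\qquad \{p,x,\bar x\}\ \text{ for each variable } x,\qquad \{p,t\}\cup C\ \text{ for each clause } C.
$$

Given a satisfying assignment, let $y$ be $+1$ on $p$, on $t$ and on the true literals, and $-1$ elsewhere. Both red sums are $0$ and all blue sums are at least $1$, so we have a center.

Conversely, let $y$ encode a center. Comparing $\{p\}$ with the two red vectors gives $y_p=1$ and $y(L)\le0$. Comparing $\{p,x,\bar x\}$ with $\emptyset$ gives $y_x+y_{\bar x}\ge0$. These pair sums add up to $y(L)\le0$, so they all vanish, and $y$ is a truth assignment. Finally, comparing $\{p,t\}\cup C$ with $\emptyset$ gives $y(C)>-2$, so every clause has a true literal. ∎

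## 4 An Algorithm for Bounded Incidence Treewidth

We now turn to the main theorem. Put $\kappa=\max\{1,\min\{\mathsf{econ}_{\min},\mathsf{dcon}\}\}$.

**Theorem 3.** *Given an instance $I$ of BHC and a tree-decomposition of $G_I$ of width $w$, one can solve $I$ in time*

$$
(\kappa+1)^{w+1}\cdot(|V|+d)^{O(1)}.
$$

*On a Yes-instance, the algorithm returns a center of conciseness $\mathsf{econ}_{\min}$ whose radius is minimum among all such centers.*

Since $\kappa+1\le2\kappa$, this implies the bound (1). The maximum with $1$ only covers the trivial case in which the base of (1) would be zero.

The decomposition enters only through the following standard lemma. A *factor* is a table that assigns a polynomial in $\mathbb Q[z]$, stored as a list of coefficients, to each assignment of some variables.

**Lemma 4** (variable elimination). *Suppose that each vertex of a graph $G$ carries a variable with at most $q$ values, and that $F$ is a list of factors, each depending only on one vertex or on the two ends of one edge. Given a tree-decomposition of $G$ of width $w$, the sum $Z=\sum_x\prod_{f\in F}f(x)$ over all assignments $x$ can be computed in time $q^{w+1}N^{O(1)}$, where $N$ is the input size.*

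*Proof.* We delete the nodes of the decomposition from the leaves upward, maintaining that the variables of each factor lie together in some remaining bag.

Let $t$ be a current leaf, and let $X$ be the set of variables in $\chi(t)$ that are absent from the parent's bag ($X=\chi(t)$ at the root). These variables occur in no other remaining bag, so every factor involving one of them depends only on $\chi(t)$. Replace these factors by a single one, namely their product summed over all assignments to $X$. Then delete $X$ and $t$. By distributivity, $Z$ is unchanged, and the new factor depends only on the parent's bag. At the end no variables are left, and the product of the remaining factors is $Z$.

Each step runs through at most $q^{w+1}$ assignments. Every value computed is a sum of at most $q^{|V(G)|}$ products, each using at most one entry of every input factor. Its degree is thus at most $N$, and its coefficients, written over the product of all input denominators, have $N^{O(1)}$ bits. ∎

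*Proof of Theorem 3.* Fix $\lambda,r\in\{0,\dots,d\}$ and put $k=\max\{1,\min\{\lambda,\mathsf{dcon}\}\}$. We first count the vectors $c$ of conciseness $\lambda$ for which $(c,r)$ is a solution.

For any $c$ of conciseness $\lambda$ and any $v\in V$, the overlap $j=v\cdot c$ lies in $\{0,\dots,k\}$, and $\delta(v,c)=\lambda+\mathsf{con}(v)-2j$ by (2). Let $g_v(j)=1$ if this distance is correct for $v$, that is, at most $r$ for blue $v$ and more than $r$ for red $v$. Let $g_v(j)=0$ otherwise. The Vandermonde matrix $(s^j)_{0\le j\le k,\;s\in[k+1]}$ is invertible, so Gaussian elimination finds, in polynomial time, rationals $a_v(1),\dots,a_v(k+1)$ with

$$
g_v(j)=\sum_{s=1}^{k+1}a_v(s)\,s^{j}\qquad\text{for } j=0,\dots,k.
$$

Consider the polynomial

$$
P(z)=\sum_{c\in\{0,1\}^d}z^{\mathsf{con}(c)}\prod_{v\in V}\ \sum_{s=1}^{k+1}a_v(s)\,s^{\,v\cdot c}.
$$

Only vectors $c$ of conciseness $\lambda$ contribute to the coefficient of $z^\lambda$. Each of them contributes $\prod_v g_v(v\cdot c)$, which is $1$ if $(c,r)$ is a solution and $0$ otherwise. Hence this coefficient is the desired count.

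Expanding the product over $v$, and using $s^{\,v\cdot c}=\prod_{i:\,v_i=1}s^{c_i}$, we obtain

$$
P(z)=\sum_{c\in\{0,1\}^d}\ \sum_{s\in[k+1]^V}\ \prod_{i\in[d]}z^{c_i}\ \prod_{v\in V}a_v(s_v)\ \prod_{vi\in E(G_I)}s_v^{\,c_i}. \tag{3}
$$

This sum has one variable with at most $k+1$ values for each vertex of $G_I$, and one factor for each vertex and each edge. Lemma 4 therefore evaluates it in time $(k+1)^{w+1}(|V|+d)^{O(1)}$. The same argument counts the solutions in which some coordinates of $c$ are prescribed: restrict the ranges of those $c_i$ in both sums.

The algorithm tries the pairs $(\lambda,r)$ in lexicographic order and stops at the first positive count. If there is none, it answers No. Otherwise $\lambda=\mathsf{econ}_{\min}$, and $r$ is the least radius for this conciseness. To recover a center, for $i=1,\dots,d$ in turn, fix $c_i=0$ if the count then stays positive, and fix $c_i=1$ otherwise.

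At most $(d+1)^2+d$ counts are computed. Each has $\lambda\le\mathsf{econ}_{\min}$ and hence $k\le\kappa$, which gives the running time. ∎

The three consequences drawn by Eiben et al. follow at once.

**Corollary 5.** *BHC and EC-BHC are in XP parameterized by $\mathsf{tw}(G_I)$, and are fixed-parameter tractable parameterized by $\mathsf{tw}(G_I)+\mathsf{dcon}$. EC-BHC is also fixed-parameter tractable parameterized by $\mathsf{tw}(G_I)+\mathsf{econ}$.*

*Proof.* Obtain a decomposition from Proposition 1 and run the algorithm above, trying only $\lambda\le\mathsf{econ}$ in the case of EC-BHC. The three claims follow from $k\le\max\{1,d\}$, $k\le\max\{1,\mathsf{dcon}\}$ and $k\le\max\{1,\mathsf{econ}\}$, respectively. ∎

## 5 Concluding Remarks

The treewidth theorem rests on the single identity (3). Its proof never uses that $g_v$ is a threshold function. The same algorithm therefore finds and counts sparsest centers when every data vector comes with an arbitrary set of permitted distances. We have not addressed the question of Eiben et al. of whether BHC is fixed-parameter tractable in the incidence treewidth alone.
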